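\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{theo}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\prob}{\mathbf P}
\newcommand{\esp}{\mathbf E}
\newcommand{\one}{\mathbf 1}
\newcommand{\rd}{\,\mathrm d}
\newcommand{\e}{\varepsilon}
\newcommand{\cS}{\mathsf S}
\newcommand{\cM}{\mathsf M}
\newcommand{\cR}{\mathsf R}
\newcommand{\cX}{\mathsf X}
\newcommand{\gap}{\operatorname{gap}}

\title{OPTIMAL CONSTANTS IN THE OCCUPANCY PROBLEM FOR A STATIONARY REGIME SWITCHING MODEL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a regime switching model with finitely many regimes, stationary switching, and letter distributions that are regularly varying with index $\alpha\in(0,1)$. Grabchak, Kelbert and Paris found the asymptotic value of the expected occupancy probabilities for a fixed ergodic switching chain. We determine by what factor an upper bound must exceed this value if it uses no information about mixing. As the sample size grows, the smallest factor that works for every number of regimes is $1/\alpha$ for general stationary switching, $\Gamma(\alpha)$ for Markov switching, and an explicit hypergeometric constant $\kappa(\alpha)\in(1,\Gamma(\alpha))$ for reversible Markov switching. In each class we also find the optimal coefficient of a single regime as a function of its stationary probability and, for reversible chains, of the spectral gap. The lower bounds come from explicit processes that depend on the sample size. For non-reversible chains they become sharp as the number of regimes grows.
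\end{abstract}

\noindent\emph{Keywords:} occupancy problem, regime switching, optimal constants, local time, regular variation.

{\small\tableofcontents}

\section{Introduction}

Let $Z=(Z_n)_{n\ge1}$ be a random sequence of letters from a countable alphabet, and let
\[
\mathcal L_n=\sum_{i=1}^n\one\{Z_i=Z_{n+1}\}
\]
count the earlier appearances of the $(n+1)$st letter. The numbers $\prob\{\mathcal L_n=r\}$ are the expected occupancy probabilities, and the case $r=0$ is the expected missing mass. \citet{GKP}, referred to below as GKP, studied them for a regime switching model. Under regular variation they proved a limit theorem and a finite sample bound of the same order. The bound exceeds the limit by a constant factor. It also depends on how quickly the regimes mix, while the limit does not.

We ask how far this bound can be improved. For stationary switching we show that the dependence on mixing can be removed, that a factor larger than one is then unavoidable, and that this factor can be computed exactly. It takes three different values for stationary processes, Markov chains and reversible Markov chains.

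\subsection{Related Work}

For independent and identically distributed (iid) letters, the asymptotic theory goes back to \citet{Karlin} and is surveyed by \citet{GHP}. Finite sample bounds are due to \citet{BK} and \citet{DGP}. For Markov switching, Corollary 4.1 of GKP applies once $n$ exceeds a threshold set by a minorization constant of the chain, and it has two remainder terms that depend on this constant. Other work on dependent letters, such as \citet{PMT} and \citet{NMP}, concerns estimation under mixing assumptions.

The closest bounds that need no mixing are those of \citet{NPZ}. By their Proposition 1.7, a stationary chain first visits a given state at time $t$ with probability at most $1/t$. A counting argument extends this to later visits and yields the factor $1/\alpha$ below as an upper bound. That argument does not give the optimal coefficient at any given stationary probability, and it does not distinguish Markov chains from other stationary processes.

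Our proofs borrow several known ideas. The stationary case uses the mass transport principle \citep[see][]{Hagg}. The Markov case uses the regenerative description of local times of \citet{Kingman} and a lower bound on return probabilities due to \citet{Bloomfield}, which we derive from a random covering as in \citet{Mandelbrot}. The reversible case uses Laguerre's rule of signs to reduce the problem to two-state chains. Such chains play a similar role for exponential moments in \citet{LP}.

\subsection{Regime Switching Model}

Let $A$ be a finite set of at least two regimes, and let $P_a=(p_{a,k})_{k\ge1}$ be a probability distribution for each $a\in A$. The letters are $Z_n=(X_n,K_n)$. Here $X=(X_n)_{n\ge1}$ is an $A$-valued process, called the underlying process, and given $X$ the $K_n$ are independent with distributions $P_{X_n}$. Set $L_n=\sum_{i=1}^n\one\{X_i=X_{n+1}\}$. Lemma 4.2 of GKP states that, for every $X$,
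\begin{equation}\label{eq:rep}
\prob\{\mathcal L_n=r\}=\esp\, m_{X_{n+1},r}(L_n),\qquad
m_{a,r}(j)=\binom jr\sum_{k\ge1}p_{a,k}^{r+1}(1-p_{a,k})^{j-r},
\end{equation}
with $m_{a,r}(j)=0$ for $j<r$. The number $m_{a,r}(j)\in[0,1]$ is the expected occupancy probability for $j$ iid draws from $P_a$.

Throughout, $\alpha\in(0,1)$ and $\beta=1-\alpha$. The family $P=(P_a)_{a\in A}$ is regularly varying with index $\alpha$ if
\begin{equation}\label{eq:rv}
\lim_{\e\to0}\frac{|\{k:p_{a,k}\ge\e\}|}{\e^{-\alpha}\ell(1/\e)}=C(a),\qquad a\in A,
\end{equation}
for a slowly varying $\ell$ and a function $C:A\to[0,\infty)$ that is not identically zero. In this case, with $h(x)=x^{-\beta}\ell(x)$, Propositions A.1 and A.2 of GKP give
\begin{equation}\label{eq:iid}
\lim_{j\to\infty}\frac{m_{a,r}(j)}{h(j)}=F(a,r):=C(a)\frac{\alpha\Gamma(r+1-\alpha)}{r!}.
\end{equation}
Their Theorem 5.1 states that, for a fixed irreducible aperiodic chain $X$ with stationary distribution $\pi$,
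\begin{equation}\label{eq:gkp}
\lim_{n\to\infty}\frac{\prob\{\mathcal L_n=r\}}{h(n)}=\sum_{a\in A}\pi_a^\alpha F(a,r).
\end{equation}

A bound that depends on $X$ only through $\pi$ must cover the worst process at each $n$. We therefore maximize over stationary $X$ with marginal $\pi$ before letting $n\to\infty$. The table gives the smallest factor by which the right side of \eqref{eq:gkp} must be multiplied to give an upper bound for all $A$, $\pi$ and $P$ (Corollary \ref{cor:const}).
\begin{center}
\begin{tabular}{lll}
\hline
Stationary underlying process & Optimal factor & At $\alpha=1/2$\\
\hline
arbitrary & $K_\cS=1/\alpha$ & $2$\\
Markov chain & $K_\cM=\Gamma(\alpha)$ & $1.772\ldots$\\
reversible Markov chain & $K_\cR=\kappa(\alpha)$ & $1.175\ldots$\\
\hline
\end{tabular}
\end{center}
Here, in terms of Kummer's confluent hypergeometric function,
\begin{equation}\label{eq:kappa}
\kappa(\alpha)=\Gamma(\alpha)\max_{s>0}\,s^{1-\alpha}\,{}_1F_1(1-\alpha;1;-s).
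\end{equation}

\subsection{Organization}

Section \ref{sec:prelim} defines the three functions that replace $\pi_a^\alpha$ and solves two extremal problems in continuous time. Section \ref{sec:under} gives upper bounds and matching examples for the underlying process. Section \ref{sec:finite} contains the finite sample bounds for the regime switching model, and Section \ref{sec:asymp} states their optimality. Proofs are collected in Section \ref{sec:proofs}. The Appendix computes the constants in the table.

\subsection{Notation}

We write $\esp[Y;H]=\esp[Y\one_H]$, $x\wedge y=\min\{x,y\}$ and $\log_+x=\max\{\log x,0\}$. The variable $U$ is uniform on $(0,1)$, the variable $\mathcal E$ is exponential with mean one, and $G_n$ is a sum of $n$ independent copies of $\mathcal E$. We set $\delta_n=\sqrt{(\log n)/n}$.

For a strictly positive distribution $\pi$ on $A$, let $\cS(\pi)$ be the class of stationary processes with marginal $\pi$. Let $\cM(\pi)$ consist of the irreducible Markov chains in $\cS(\pi)$, and let $\cR(\pi)$ consist of the reversible ones. The symbol $\cX$ stands for any of $\cS,\cM,\cR$. For a reversible transition matrix $Q$, $\gap(Q)$ is the smallest nonzero eigenvalue of $I-Q$.

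\section{Preliminaries}\label{sec:prelim}

For $p\in(0,1)$ put $\theta=(1-p)/p$ and define
\begin{align}
\Psi_\cS(p)&=p\,\esp\Big(1\wedge\frac U\theta\Big)^{-\beta}
=\begin{cases}p^\alpha(1-p)^\beta/\alpha,&p\le1/2,\\ p+(1-p)\beta/\alpha,&p\ge1/2,\end{cases}\\
\Psi_\cM(p)&=p\,\esp\Big(1\wedge\frac{\mathcal E}\theta\Big)^{-\beta}
=pe^{-\theta}+p^\alpha(1-p)^\beta\int_0^\theta x^{-\beta}e^{-x}\rd x.
\end{align}
For $t>0$ and $\tau\ge0$ define also
\begin{equation}\label{eq:Phi}
\Phi(p,t)=\frac p{\Gamma(\beta)}\int_{(0,pt)\cup(t,\infty)}e^{-x}x^{-\alpha}\Big(\frac{x-t}{x-pt}\Big)^\beta\rd x,
\qquad \Psi_\cR(p,\tau)=\sup_{t>\tau}\Phi(p,t),
\end{equation}
and write $\Psi_\cR(p)=\Psi_\cR(p,0)$. The substitution $x=ty$ shows that $\Phi$ is continuous in $t$.

We now describe the time that a continuous time chain spends in its initial state. Let $\Pi$ be a finite measure on $(0,\infty)$ with finite first moment, and let $J$ be a compound Poisson process with L\'evy measure $\Pi$. Set
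\[
\sigma_x=x+J_x,\qquad \Lambda_t=\inf\{x\ge0:\sigma_x\ge t\},\qquad
\psi(\lambda)=\lambda+\int(1-e^{-\lambda y})\,\Pi(\mathrm dy).
\]
Thus $\Lambda_t$ is the Lebesgue measure of the part of $[0,t]$ that lies in the range of $\sigma$. It is continuous and nondecreasing in $t$, and $t\wedge\zeta\le\Lambda_t\le t$, where $\zeta$ is the first jump time of $J$. Hence
\[
g(t)=\esp\Lambda_t^{-\beta},\qquad t>0,
\]
is finite, continuous and nonincreasing, with $g(t)\ge t^{-\beta}$.

If $e_\lambda$ is an independent exponential time with rate $\lambda$, then $\prob\{\Lambda_{e_\lambda}>x\}=\esp e^{-\lambda\sigma_x}=e^{-x\psi(\lambda)}$. So $\Lambda_{e_\lambda}$ is exponential with rate $\psi(\lambda)$, and
\begin{equation}\label{eq:laplace}
\int_0^\infty e^{-\lambda t}g(t)\rd t=\Gamma(\alpha)\frac{\psi(\lambda)^\beta}{\lambda}.
\end{equation}

The first lemma says that, among measures $\Pi$ with a given first moment, $g(t)$ is largest when every jump has length $t$.

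\begin{lem}\label{lem:markov}
If $\theta=\int y\,\Pi(\mathrm dy)>0$, then $t^\beta g(t)\le\esp\big(1\wedge(\mathcal E/\theta)\big)^{-\beta}$ for all $t>0$.
\end{lem}

Reversible chains lead to exponents of the form
\begin{equation}\label{eq:config}
\psi(\lambda)=\lambda\prod_{i=1}^k\frac{\lambda+c_i}{\lambda+b_i},\qquad 0<b_1<c_1<\dots<b_k<c_k.
\end{equation}
Every such $\psi$ comes from a measure $\Pi$. Indeed, by the ordering of the $b_i$ and $c_i$, the product equals $1+\sum_i d_i/(\lambda+b_i)$ with all $d_i>0$, and we may take $\Pi(\mathrm dy)=\sum_i d_ib_ie^{-b_iy}\rd y$. The case $k=1$ corresponds to a two-state chain.

\begin{lem}\label{lem:rev}
Let $\psi$ be as in \eqref{eq:config}, let $q=\prod_i b_i/c_i$, and let $p\in(0,1)$.
\begin{itemize}
\item[(1)] If $k=1$ and $(b_1,c_1)=(pt,t)$, then $p\,g(1)=\Phi(p,t)$.
\item[(2)] If $q\ge p$ and $c_1\ge\tau>0$, then $q^\beta g(1)\le p^{-\alpha}\Psi_\cR(p,\tau)$.
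\end{itemize}
\end{lem}

\section{The Underlying Process}\label{sec:under}

In view of \eqref{eq:rep} and \eqref{eq:iid}, the contribution of regime $a$ is governed by
\[
W_n(a)=\esp\big[V_n^{-\beta};X_{n+1}=a\big],\qquad\text{where }V_n=\frac{L_n+1}{n+1}.
\]

\begin{pro}\label{pro:upper}
Let $a\in A$ and $n\ge3$.
\begin{itemize}
\item[(1)] If $X\in\cS(\pi)$, then $W_n(a)\le\Psi_\cS(\pi_a)$.
\item[(2)] If $X\in\cM(\pi)$, then $W_n(a)\le(1-\delta_n)^{-2}\Psi_\cM(\pi_a)$.
\item[(3)] If $X\in\cR(\pi)$ has transition matrix $Q$, then
\[
W_n(a)\le(1-\delta_n)^{-2}\Psi_\cR\big(\pi_a,(1-\delta_n)n\gap(Q)\big)\le(1-\delta_n)^{-2}\Psi_\cR(\pi_a).
\]
\end{itemize}
\end{pro}

Each of the following examples defines one stationary process for every large $n$. We write $p=\pi_a$ and $\theta=(1-p)/p$.

\begin{exm}\label{ex:S}
Let $X$ be the stationary version of a process that alternates between runs in $a$ and absences from $a$. Run lengths are iid with values in $\{\lfloor n/\theta\rfloor,\lceil n/\theta\rceil\}$ and mean $n/\theta$. Each absence consists of $n$ iid draws from $\pi$ conditioned on $A\setminus\{a\}$. Then $X\in\cS(\pi)$.

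When $\pi$ is uniform, we instead let $X$ run through the regimes cyclically, from a uniform random phase, spending $\lceil n/(|A|-1)\rceil$ steps in each.
\end{exm}

\begin{exm}\label{ex:M}
Let $A=\{0,\dots,d\}$ with $d\ge3$, let $a=0$, and let $\pi_i=(1-p)/d$ for $i\ne0$. With indices taken modulo $d+1$, set
\[
Q(i,i+1)=1-Q(i,i)=\frac{(1-\delta_d)(1-p)}{n\pi_i}.
\]
Since $\pi_iQ(i,i+1)$ does not depend on $i$, this defines an aperiodic chain in $\cM(\pi)$.
\end{exm}

\begin{exm}\label{ex:R}
Fix $t>0$ and set $Q(i,j)=(1-t/n)\one\{i=j\}+(t/n)\pi_j$. This defines an aperiodic chain in $\cR(\pi)$ with $\gap(Q)=t/n$.
\end{exm}

\begin{pro}\label{pro:lower}
In Examples \ref{ex:S}, \ref{ex:M} and \ref{ex:R}, the quantity $\liminf_{n\to\infty}W_n(a)$ is at least
\[
\Psi_\cS(p),\qquad(1-\delta_d)^2\Psi_\cM(p),\qquad\Phi(p,t),
\]
respectively. When $\pi$ is uniform, this holds for all $a\in A$ with the same processes.
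\end{pro}

\section{Finite Sample Bounds for the Regime Switching Model}\label{sec:finite}

Let
\[
B(a,r)=\sup_{j\ge0}\,(j+1)^\beta m_{a,r}(j)
\]
be the best constant in the corresponding iid bound for $P_a$. It is finite whenever $|\{k:p_{a,k}\ge\e\}|=O(\e^{-\alpha})$, by Corollary 2.2 of \citet{DGP}.

\begin{theo}\label{th:finite}
Let $X\in\cX(\pi)$, $n\ge3$ and $r\ge0$. Put $\rho_n=1$ if $\cX=\cS$, and $\rho_n=(1-\delta_n)^{-2}$ otherwise. Then
\begin{equation}\label{eq:finite}
\prob\{\mathcal L_n=r\}\le\frac{\rho_n}{(n+1)^{\beta}}\sum_{a\in A}\Psi_\cX(\pi_a)B(a,r)
\le\frac{\rho_nK_\cX}{(n+1)^{\beta}}\sum_{a\in A}\pi_a^\alpha B(a,r).
\end{equation}
\end{theo}

\begin{rem}
For a Markov chain started from a distribution $\eta$, the bounds hold after multiplication by $\max_a\eta_a/\pi_a$. We claim optimality only for the stationary start.
\end{rem}

\section{Asymptotics and Optimality}\label{sec:asymp}

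For regularly varying $P$ and fixed $r\ge0$, set
\[
D_n(\cX)=\sup_{X\in\cX(\pi)}\frac{\prob\{\mathcal L_n=r\}}{h(n)},\qquad
D(\cX)=\sum_{a\in A}\Psi_\cX(\pi_a)F(a,r).
\]
Our main result is the worst case counterpart of \eqref{eq:gkp}.

\begin{theo}\label{th:main}
Assume that $P$ satisfies \eqref{eq:rv} with $\alpha\in(0,1)$.
\begin{itemize}
\item[(1)] For each of the three classes, $\limsup_{n}D_n(\cX)\le D(\cX)$.
\item[(2)] Suppose either that $\pi$ is uniform, or that $C$ vanishes outside one regime and the other regimes are equally likely. Then
\[
\lim_{n\to\infty}D_n(\cS)=D(\cS),\qquad\lim_{n\to\infty}D_n(\cR)=D(\cR),
\]
and, if $|A|\ge4$,
\[
\liminf_{n\to\infty}D_n(\cM)\ge(1-\delta_{|A|-1})^2D(\cM).
\]
\item[(3)] Fix $\tau>0$. The statements about $\cR$ remain true if the supremum is restricted to chains with $\gap(Q)\ge\tau/n$ and $\Psi_\cR(\pi_a)$ is replaced by $\Psi_\cR(\pi_a,\tau)$.
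\end{itemize}
\end{theo}

\begin{cor}\label{cor:const}
Fix $\alpha\in(0,1)$ and $r\ge0$. The smallest $K$ such that
\[
\limsup_{n\to\infty}D_n(\cX)\le K\sum_{a\in A}\pi_a^\alpha F(a,r)
\]
for all finite $A$, all $\pi$ and all $P$ satisfying \eqref{eq:rv} is $K=K_\cX$. This remains true if we only allow uniform $\pi$ and identical distributions $P_a$. Moreover, $1<K_\cR<K_\cM<K_\cS$.
\end{cor}

The functions in the finite sample bound cannot be lowered at any point.

\begin{cor}\label{cor:point}
Fix $r\ge0$, $p\in(0,1)$ and $0\le w<\Psi_\cX(p)$. There are $A$, $\pi$, $P$ and a regime $a$ with $\pi_a=p$ such that, if the coefficient $\Psi_\cX(\pi_a)$ of this regime is replaced by $w$, then for every large $n$ the first inequality in \eqref{eq:finite} fails for some $X\in\cX(\pi)$.
\end{cor}

For general stationary switching we can also optimize over $\pi$ with the number of regimes fixed.

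\begin{cor}\label{cor:N}
Let $|A|=N\ge2$ and assume \eqref{eq:rv} with $C$ constant, so that $F(a,r)=F_r$ for all $a$. Taking the supremum over all stationary $A$-valued processes, we have
\[
\lim_{n\to\infty}\sup_X\frac{\prob\{\mathcal L_n=r\}}{h(n)}=\frac{(N-1)^{1-\alpha}}{\alpha}F_r.
\]
\end{cor}

By comparison, the largest value of \eqref{eq:gkp} in this setting is $N^{1-\alpha}F_r$.

\begin{rem}
Part (3) of Theorem \ref{th:main} shows how \eqref{eq:gkp} is recovered as mixing improves. By Proposition \ref{pro:const}, for fixed $p$,
\[
\Psi_\cR(p,\tau)=p^\alpha\Big(1+\frac{\beta^2(1-p)}{p\tau}+O(\tau^{-2})\Big)\qquad\text{as }\tau\to\infty.
\]
\end{rem}

\begin{rem}
We do not determine the limit of $D_n(\cM)$ for a fixed $|A|\ge3$. Outside the two cases in Theorem \ref{th:main}(2), different regimes may require different extremal processes, and we do not claim equality in part (1). The indices $\alpha=0$ and $\alpha=1$ are not treated.
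\end{rem}

\section{Proofs}\label{sec:proofs}

We use two elementary facts. First, for $v,c\in(0,1]$,
\begin{equation}\label{eq:mix}
(v\wedge c)^{-\beta}=c^{-\beta}+\beta c^{-\beta}\log_+\frac cv+\beta^2\int_0^cb^{-\beta-1}\log_+\frac bv\rd b.
\end{equation}
Indeed, the two sides agree for $v\ge c$ and have the same derivative for $v<c$. Second, Chernoff's bound gives $\prob\{G_n\le(1-\delta)n\}\le((1-\delta)e^\delta)^n\le e^{-n\delta^2/2}$ for $\delta\in(0,1)$. Hence
\begin{equation}\label{eq:chernoff}
\prob\{G_n>(1-\delta_n)n\}\ge1-n^{-1/2}\ge1-\delta_n,\qquad n\ge3.
\end{equation}

\subsection{Proofs for Section \ref{sec:prelim}}

\begin{proof}[Proof of Lemma \ref{lem:markov}]
For $s\in(0,1]$ let $\sigma^{(s)}_x=x+J_{sx}$. Its exponent is $\psi_s(\lambda)=\lambda+s(\psi(\lambda)-\lambda)$. Let $\Lambda^{(s)}$ be its inverse, defined as for $\sigma$, and let $u_s(t)$ be the probability that $t$ lies in its range. Then
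\[
\int_0^\infty e^{-\lambda t}u_s(t)\rd t=\esp\Lambda^{(s)}_{e_\lambda}=\frac1{\psi_s(\lambda)}.
\]

We first recall why Bloomfield's inequality $u_s(t)\ge e^{-s\theta}$ holds. Take a Poisson process of points $(v,y)\in(0,\infty)^2$ with intensity $s\rd v\,\Pi(\mathrm dy)$. Move right from $0$ at unit speed and, on reaching the first coordinate $v$ of a point $(v,y)$, jump to $v+y$. Points that are jumped over are ignored. This motion has the law of $\sigma^{(s)}$. It visits $t$ if no point satisfies $v\le t<v+y$, and the set of such $(v,y)$ has intensity at most $s\theta$. The inequality follows.

Fix $b\in(0,1]$ and put $f(t)=\esp\log(t/\Lambda^{(b)}_t)\ge0$. Since $e_\lambda$ and $\Lambda^{(b)}_{e_\lambda}$ are both exponential,
\begin{align*}
\int_0^\infty\lambda e^{-\lambda t}f(t)\rd t=\log\frac{\psi_b(\lambda)}\lambda
&=\int_0^b\Big(1-\frac\lambda{\psi_s(\lambda)}\Big)\frac{\mathrm ds}s\\
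&=\int_0^\infty\lambda e^{-\lambda t}\int_0^b\frac{1-u_s(t)}s\rd s\rd t.
\end{align*}
By uniqueness of Laplace transforms, for almost every $t$,
\[
f(t)=\int_0^b\frac{1-u_s(t)}s\rd s\le\int_0^b\frac{1-e^{-s\theta}}s\rd s
=\esp\log_+\frac b{1\wedge(\mathcal E/\theta)}.
\]
By continuity of $\Lambda^{(b)}$ and Fatou's lemma, the resulting bound on $f(t)$ holds for every $t>0$.

Next, $\sigma^{(b)}_x\ge\sigma_{bx}$, so $\Lambda_t^{(b)}\le t\wedge(\Lambda_t/b)$. Therefore
\[
\esp\log_+\frac b{\Lambda_t/t}\le f(t)\le\esp\log_+\frac b{1\wedge(\mathcal E/\theta)},\qquad 0<b\le1.
\]
The lemma now follows from \eqref{eq:mix} with $c=1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rev}]
Call the family of disjoint intervals $[b_i,c_i]$ a configuration, and write $\mathcal J=q^\beta g(1)$. We allow the empty configuration, for which $q=1$ and $\Pi=0$. By \eqref{eq:laplace}, the Laplace transform of $q^\beta g$ is
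\[
\Xi(\lambda)=\Gamma(\alpha)\lambda^{-\alpha}\prod_i\frac{(1+\lambda/c_i)^\beta}{(1+\lambda/b_i)^\beta}.
\]
With principal powers, $\Xi$ is analytic off $(-\infty,0]$ and is $O(|\lambda|^{-\alpha})$ at infinity. As $g$ is continuous and monotone, Laplace inversion and Jordan's lemma give
\begin{equation}\label{eq:hankel}
\mathcal J=\frac1{2\pi\mathrm i}\int_{\mathcal H}e^\lambda\,\Xi(\lambda)\rd\lambda,
\end{equation}
where $\mathcal H$ is the curve at distance one from $(-\infty,0]$, oriented counterclockwise.

(1) Collapse $\mathcal H$ onto the negative axis, where all singularities are integrable. At $\lambda=-x$, approached from below, $\Xi$ has argument $\pi$ if $pt<x<t$ and argument $\pi\alpha$ otherwise. Only the imaginary part contributes, and $\Gamma(\alpha)\sin(\pi\alpha)/\pi=1/\Gamma(\beta)$. Thus $\mathcal J=p^{-\alpha}\Phi(p,t)$, which is the claim.

(2) Fix an integer $k_0\ge2$. Let $\mathcal C$ be the set of configurations with at most $k_0$ intervals, with $q\ge p$, and with all $c_i\ge\tau$. By part (1), it suffices to show that $\mathcal J$ attains its maximum over $\mathcal C$ at a single interval $[pt,t]$.

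\emph{Existence of a maximizer.} In $\mathcal C$ we have $p\tau\le b_i<c_i\le b_i/p$. Along a subsequence of a maximizing sequence, the number of intervals is constant and all endpoints converge in $[p\tau,\infty]$. Discard the intervals that shrink to a point or escape to infinity, since their factors in $\Xi$ tend to one. Merge the intervals that touch in the limit, since their factors telescope. The resulting configuration is in $\mathcal C$. On $\mathcal H$ we have
\[
\Big|\frac{1+\lambda/c_i}{1+\lambda/b_i}\Big|=\Big|1-\Big(1-\frac{b_i}{c_i}\Big)\frac\lambda{\lambda+b_i}\Big|\le1+|\lambda|.
\]
So dominated convergence applies in \eqref{eq:hankel}, and the limit is a maximizer. From now on $g$ and $q$ refer to it.

\emph{Derivatives.} Put
\[
H(x)=x\int_0^1e^{-xy}g(1-y)\rd y-g(1),\qquad x>0.
\]
Multiplying $\Xi$ by $-\lambda/(\lambda+x)=x/(\lambda+x)-1$ turns the right side of \eqref{eq:hankel} into $q^\beta H(x)$. Differentiation under the integral therefore gives
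\[
c_i\frac{\partial\mathcal J}{\partial c_i}=\beta q^\beta H(c_i),\qquad
b_i\frac{\partial\mathcal J}{\partial b_i}=-\beta q^\beta H(b_i).
\]
In the same way, adding a new interval $[x,xe^\e]$ changes $\mathcal J$ by $\e\beta q^\beta H(x)+o(\e)$.

\emph{Two properties of $H$.} First, $H(x)>0$ for large $x$. To see this, choose $y_0\in(0,1)$ with $g(1-y_0)\ge g(1)+1$. Since $g$ is nonincreasing,
\[
H(x)\ge e^{-xy_0}-(1+g(1))e^{-x}.
\]
Second, $H$ takes no value $\mu$ three times. We have
\[
f(x):=\frac{H(x)-\mu}x=\int_0^\infty e^{-xy}w(y)\rd y,\qquad w(y)=g(1-y)\one\{y<1\}-g(1)-\mu.
\]
If $g(1)+\mu\le0$, then $f>0$. Otherwise there is $y_1\in[0,1)$ such that $w\le0$ on $(0,y_1)$, $w>0$ on $(y_1,1)$ and $w<0$ on $(1,\infty)$. Suppose that $f$ has three zeros. Rolle's theorem for $e^{xy_1}f(x)$ gives two zeros of $f_1(x)=\int_0^\infty e^{-xy}(y-y_1)w(y)\rd y$. Rolle's theorem for $e^xf_1(x)$ then gives a zero of
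\[
\int_0^\infty e^{-xy}(1-y)(y-y_1)w(y)\rd y.
\]
This is impossible, since the integrand is nonnegative and is positive for $y>1$.

\emph{Shape of the maximizer.} Suppose that it has two or more intervals. Since $c_2>c_1\ge\tau$, all small changes of $b_1,b_2,c_2$ that preserve $b_1b_2/c_2$ stay in $\mathcal C$. Hence $H(b_1)=H(b_2)=H(c_2)$, contrary to the second property. So there is at most one interval. If $q>p$, we can add a short interval far to the right without leaving $\mathcal C$, and by the first property this increases $\mathcal J$. Hence $q=p$, and the maximizer is $[pt,t]$ for some $t\ge\tau$.
\end{proof}

\subsection{Proofs for Section \ref{sec:under}}

We extend $X$ to a stationary process indexed by $\mathbb Z$ and write $p=\pi_a$.

\begin{proof}[Proof of Proposition \ref{pro:upper}]
(1) The main step is the inequality
\begin{equation}\label{eq:log}
\esp\Big[\log_+\frac b{V_n};X_{n+1}=a\Big]\le b(1-p),\qquad0<b\le1.
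\end{equation}
For integers $i<j$, let $k_{ij}$ and $u_{ij}$ count the indices $l\in[i,j]$ with $X_l=a$ and with $X_l\ne a$, respectively. Put $d_{ij}(y)=n+1-u_{ij}+y$ for $y\in(0,1)$, and
\[
T_{ij}=\one\{X_i\ne a,\,X_j=a\}\int_0^1\frac{\one\{k_{ij}\le b\,d_{ij}(y)\}}{d_{ij}(y)}\rd y\ \ge0.
\]

Fix $y$ and an index $i$ with $X_i\ne a$. As $j$ runs through the visits to $a$ after $i$, the count $k_{ij}$ takes the values $1,2,\dots$, while $d_{ij}(y)$ does not increase. So the condition $k_{ij}\le b\,d_{ij}(y)$ holds on a finite, possibly empty, initial segment of these visits. If $j^*$ is the last of them, the integrands sum to at most $k_{ij^*}/d_{ij^*}(y)\le b$. Thus
\[
\sum_{j>i}T_{ij}\le b\,\one\{X_i\ne a\}.
\]

Now suppose that $X_{n+1}=a$. As $i$ runs through the indices in $[1,n]$ with $X_i\ne a$, the count $u_{i,n+1}$ takes each of the values $1,\dots,n-L_n$ once, and $k_{i,n+1}\le L_n+1$. Thus
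\[
\sum_{i\le n}T_{i,n+1}\ge\int_{L_n+1}^{n+1}\frac{\one\{L_n+1\le bx\}}x\rd x=\log_+\frac b{V_n}.
\]
By stationarity $\esp T_{ij}$ depends only on $j-i$. Hence $\sum_{i\le n}\esp T_{i,n+1}=\sum_{j>0}\esp T_{0j}$, which proves \eqref{eq:log}.

Combining \eqref{eq:mix} and \eqref{eq:log}, and using $\beta+\beta^2/\alpha=\beta/\alpha$, we obtain
\begin{equation}\label{eq:affine}
W_n(a)\le p\,c^{-\beta}+(1-p)\frac\beta\alpha c^\alpha,\qquad0<c\le1.
\end{equation}
The choice $c=1\wedge(p/(1-p))$ gives the claim. Note that \eqref{eq:affine} also holds when $p\in\{0,1\}$.

(2) Given $X_{n+1}=a$, the sequence $\hat X_i=X_{n+2-i}$, $i\ge1$, is the reversed chain started at $a$. Give its steps independent exponential durations $\mathcal E_1,\mathcal E_2,\dots$ with mean one. The time that the resulting continuous time chain spends in $a$ up to time $t$ is a process $\Lambda_t$ as in Section \ref{sec:prelim}. Here $\Pi$ is the rate of leaving $a$ times the law of the length of an excursion from $a$. Since $\Lambda_t/t\to p$, the first moment of $\Pi$ is $\theta=(1-p)/p$.

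Let $G_{n+1}=\sum_{i=1}^{n+1}\mathcal E_i$ and $Y=G_{n+1}^{-1}\sum_{i=1}^{n+1}\mathcal E_i\one\{\hat X_i=a\}$. The vector $(\mathcal E_i/G_{n+1})_{i\le n+1}$ is exchangeable and independent of $G_{n+1}$. So $Y$ is independent of $G_{n+1}$ and $\esp[Y\mid\hat X]=V_n$. Jensen's inequality gives $\esp Y^{-\beta}\ge W_n(a)/p$. On $\{G_{n+1}\ge t\}$ we have $\Lambda_t\le YG_{n+1}$ and $(t/G_{n+1})^\beta\ge t/G_{n+1}$. Therefore
\[
p\,t^\beta g(t)\ge W_n(a)\,\esp\Big[\frac t{G_{n+1}};G_{n+1}\ge t\Big]=W_n(a)\,\frac tn\,\prob\{G_n\ge t\}.
\]
Taking $t=t_n:=(1-\delta_n)n$ and using \eqref{eq:chernoff}, we get
\begin{equation}\label{eq:poisson}
W_n(a)\le(1-\delta_n)^{-2}\,p\,t_n^\beta g(t_n).
\end{equation}
Lemma \ref{lem:markov} completes the proof.

(3) Keep the notation of part (2). The function $1/\psi(\lambda)=\esp\Lambda_{e_\lambda}$ is the Laplace transform of $t\mapsto e^{t(Q-I)}(a,a)$. By the spectral theorem,
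\[
\frac1{\psi(\lambda)}=\frac p\lambda+\sum_{i=1}^k\frac{w_i}{\lambda+c_i},
\]
where $\gap(Q)\le c_1<\dots<c_k$, all $w_i>0$ and $\sum_iw_i=1-p$. This function has one zero between each two consecutive poles and is asymptotic to $1/\lambda$ at infinity. So $\psi$ has the form \eqref{eq:config}, and the residue at zero shows that $q=p$.

The variable $\Lambda_t/t$ is distributed as $\Lambda_1$ for the exponent $t\psi(\lambda/t)$, in which all $b_i$ and $c_i$ are multiplied by $t$. Lemma \ref{lem:rev}(2) thus gives $p\,t^\beta g(t)\le\Psi_\cR(p,t\gap(Q))$. Now apply \eqref{eq:poisson}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:lower}]
Condition on $X_{n+1}=a$ and read the process backward from time $n+1$. Let $Y_n$ be the length of the initial run in $a$, and let $Y'_n$ be the length of the absence that follows. On $\{Y'_n\ge n\}$ we have $V_n=1\wedge(Y_n/(n+1))$. In each case we apply Fatou's lemma for convergence in distribution.

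In Example \ref{ex:S}, $Y'_n\ge n$ always, and $Y_n/n$ converges in distribution to $U/\theta$. This gives the first bound.

In Example \ref{ex:M}, the reversed chain goes around the cycle in the opposite direction, with the same holding probabilities. So $(1-\delta_d)(Y_n,Y'_n)/n$ converges in distribution to $(\mathcal E/\theta,G_d/d)$, with independent components. By \eqref{eq:chernoff},
\[
\liminf_{n}W_n(a)\ge p\,\prob\{G_d>(1-\delta_d)d\}\,\esp\Big(1\wedge\frac{\mathcal E}{(1-\delta_d)\theta}\Big)^{-\beta}
\ge(1-\delta_d)^{1+\beta}\Psi_\cM(p).
\]
This implies the second bound.

In Example \ref{ex:R}, runs in $a$ and absences from $a$ are independent and geometric, with parameters $t(1-p)/n$ and $tp/n$. After division by $n$ they converge to exponential variables. So $V_n$ converges in distribution to $\Lambda_1$ for the exponent
\[
\psi(\lambda)=\lambda+t(1-p)\frac\lambda{\lambda+pt}=\lambda\frac{\lambda+t}{\lambda+pt}.
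\]
Lemma \ref{lem:rev}(1) gives the third bound. The statement for uniform $\pi$ follows by symmetry.
\end{proof}

\subsection{Proofs for Sections \ref{sec:finite} and \ref{sec:asymp}}

\begin{proof}[Proof of Theorem \ref{th:finite}]
By \eqref{eq:rep}, $\prob\{\mathcal L_n=r\}\le(n+1)^{-\beta}\sum_aB(a,r)W_n(a)$. Now apply Propositions \ref{pro:upper} and \ref{pro:const}.
\end{proof}

For Theorem \ref{th:main} we need to apply \eqref{eq:iid} inside the expectation in \eqref{eq:rep}, uniformly in $X$.

\begin{lem}\label{lem:uniform}
Under \eqref{eq:rv}, uniformly over all stationary $A$-valued processes $X$,
\[
\frac{\prob\{\mathcal L_n=r\}}{h(n)}-\sum_{a\in A}F(a,r)W_n(a)\to0\qquad\text{as }n\to\infty.
\]
\end{lem}

\begin{proof}
Choose $\beta<\beta_1<\beta_2<1$. For $0\le j\le n$ and $v=(j+1)/(n+1)$, put
\[
\Delta_n(j)=\max_{a\in A}\Big|\frac{m_{a,r}(j)}{h(n)}-F(a,r)v^{-\beta}\Big|.
\]
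We use the uniform convergence theorem and Potter's bounds \citep[Theorems 1.5.2 and 1.5.6]{BGT}. By the former and \eqref{eq:iid}, $\Delta_n(j)\to0$ uniformly on $v\ge\e$, for each $\e>0$. By the latter and \eqref{eq:iid}, there are constants $j_0$ and $c_0$ with $\Delta_n(j)\le c_0v^{-\beta_1}$ for $j_0\le j\le n$. After increasing $c_0$, this also holds for $j<j_0$ and large $n$, because $m_{a,r}\le1$ and $1/h(n)=O(n^{\beta_1})$. Hence
\[
\esp\Delta_n(L_n)\le o(1)+c_0\,\e^{\beta_2-\beta_1}\esp V_n^{-\beta_2},
\]
where the $o(1)$ term does not depend on $X$. By \eqref{eq:affine}, with $\beta_2$ in place of $\beta$ and $c=1$, we have $\esp V_n^{-\beta_2}\le|A|/(1-\beta_2)$. Let $n\to\infty$ and then $\e\to0$, and use \eqref{eq:rep}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part (1) follows from Lemma \ref{lem:uniform} and Proposition \ref{pro:upper}.

Under either assumption in part (2), all regimes with $F(a,r)>0$ have the same probability $p$, and Proposition \ref{pro:lower} applies to all of them with one sequence of processes. Lemma \ref{lem:uniform} then gives the lower bounds. For $\cR$ we take the supremum over $t>0$ in Example \ref{ex:R}.

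For part (3), the upper bound follows in the same way, since $\Psi_\cR(p,\cdot)$ is nonincreasing and $\Psi_\cR(p,(1-\delta_n)\tau)\to\Psi_\cR(p,\tau)$ by continuity of $\Phi$. The lower bound follows from Example \ref{ex:R} with $t>\tau$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:const}]
The constant $K_\cX$ is admissible by Theorem \ref{th:main}(1) and Proposition \ref{pro:const}. Conversely, let $\pi$ be uniform on $N\ge4$ regimes with a common regularly varying distribution. By Theorem \ref{th:main}(2), every admissible $K$ is at least $(1-\delta_{N-1})^2N^\alpha\Psi_\cX(1/N)$. Proposition \ref{pro:const} shows that this tends to $K_\cX$ as $N\to\infty$, and it also gives the strict inequalities.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:point}]
By Proposition \ref{pro:lower}, we can fix $A$, $\pi$, a regime $a$ with $\pi_a=p$, and processes in $\cX(\pi)$ such that $w':=\liminf_nW_n(a)>w$. Give every other regime $a'$ a single letter, so that $B(a',r)=(r+1)^\beta$. Let $p_{a,k}=(C_M/(k+M))^{1/\alpha}$, where $C_M$ normalizes the distribution. Then \eqref{eq:rv} holds with $\ell=1$ and $C(a)=C_M$, and $F(a,r)\to\infty$ as $M\to\infty$.

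For $j\ge r$, the function $x\mapsto\binom jrx^{r+1}(1-x)^{j-r}$ is unimodal on $[0,1]$ and is at most $(r+1)/(j+1)$. Comparing the sum in \eqref{eq:rep} with an integral gives
\begin{align*}
m_{a,r}(j)&\le\alpha C_M\binom jr\int_0^1x^{r-\alpha}(1-x)^{j-r}\rd x+\frac{r+1}{j+1}\\
&=F(a,r)\frac{\Gamma(j+1)}{\Gamma(j+1+\beta)}+\frac{r+1}{j+1}.
\end{align*}
Use this for $j\ge j_0$, and use $m_{a,r}(j)\le1$ for $j<j_0$. Letting $M\to\infty$ and then $j_0\to\infty$, we find that $\limsup_MB(a,r)/F(a,r)\le1$.

By Lemma \ref{lem:uniform}, $\liminf_nn^\beta\prob\{\mathcal L_n=r\}=w'F(a,r)$. The modified bound, multiplied by $n^\beta$, tends to $wB(a,r)$ plus a constant that does not depend on $M$. For large $M$ this is strictly smaller than $w'F(a,r)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:N}]
Summing \eqref{eq:affine} over $a$ with $c=1/(N-1)$ gives $\sum_aW_n(a)\le(N-1)^\beta/\alpha=N\Psi_\cS(1/N)$. By Proposition \ref{pro:lower}, the cyclic process of Example \ref{ex:S} attains this value in the limit. Now apply Lemma \ref{lem:uniform}.
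\end{proof}

\appendix
\section{The Three Constants}

\begin{pro}\label{pro:const}
For each of the three classes,
\[
\sup_{0<p<1}p^{-\alpha}\Psi_\cX(p)=\lim_{p\to0}p^{-\alpha}\Psi_\cX(p)=K_\cX.
\]
The maximum in \eqref{eq:kappa} is attained, and $1<\kappa(\alpha)<\Gamma(\alpha)<1/\alpha$. For fixed $p$ and $\theta=(1-p)/p$, we have $p^{-\alpha}\Phi(p,t)=1+\beta^2\theta/t+O(t^{-2})$ as $t\to\infty$.
\end{pro}

\begin{proof}
For $\cS$ we have
\[
p^{-\alpha}\Psi_\cS(p)=\esp\Big(\frac1p\wedge\frac U{1-p}\Big)^{-\beta}\le\esp U^{-\beta}=\frac1\alpha,
\]
and the limit is clear from the explicit formula.

For $\cM$, write $I(\theta)=\int_0^\theta x^{-\beta}e^{-x}\rd x$. Then $p^{-\alpha}\Psi_\cM(p)=(1+\theta)^{-\beta}(e^{-\theta}+\theta^\beta I(\theta))$, which tends to $\Gamma(\alpha)$ as $\theta\to\infty$. Its derivative in $\theta$ is $\beta(1+\theta)^{-\beta-1}(\theta^{-\alpha}I(\theta)-e^{-\theta})$. This is positive, because $I(\theta)\ge e^{-\theta}\theta^\alpha/\alpha$.

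For $\cR$, Euler's integral for ${}_1F_1$ gives
\[
\varphi(s):=\Gamma(\alpha)s^\beta\,{}_1F_1(\beta;1;-s)=\frac1{\Gamma(\beta)}\int_0^se^{-x}x^{-\alpha}\Big(\frac s{s-x}\Big)^\beta\rd x.
\]
By \eqref{eq:Phi},
\begin{equation}\label{eq:split}
\begin{split}
p^{-\alpha}\Phi(p,s/p)&=\frac1{\Gamma(\beta)}\int_0^se^{-x}x^{-\alpha}\Big(\frac{s-px}{s-x}\Big)^\beta\rd x\\
&\quad+\frac{p^\beta}{\Gamma(\beta)}\int_{s/p}^\infty e^{-x}x^{-\alpha}\Big(\frac{x-s/p}{x-s}\Big)^\beta\rd x.
\end{split}
\end{equation}
This lies between $(1-p)^\beta\varphi(s)$ and $\varphi(s)+p^\beta$. Hence $p^{-\alpha}\Psi_\cR(p)\to\sup_s\varphi(s)$ as $p\to0$. Lemma \ref{lem:rev}, applied to the single interval $[p't,t]$ with $p'\ge p$, shows that $p^{-\alpha}\Psi_\cR(p)$ is nonincreasing in $p$. So the limit is also the supremum.

For $0\le x\le s/2$ we have $((s-px)/(s-x))^\beta=1+\beta(1-p)x/s+O(x^2/s^2)$. The range $x>s/2$ contributes an exponentially small amount to \eqref{eq:split} as $s\to\infty$. This gives the expansion of $\Phi$. The same argument gives $\varphi(s)=1+\beta^2/s+O(s^{-2})$.

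Finally, write $e^{-x}=e^{-s}e^{s-x}$ in the integral for $\varphi$ and expand the second factor. This gives $\varphi(s)=s^\beta\,\esp[\Gamma(\xi+\alpha)/\xi!]$, where $\xi$ is Poisson with mean $s$. Since
\[
\frac{\Gamma(j+\alpha)}{j!}=\Gamma(\alpha)\prod_{i=1}^j\Big(1-\frac\beta i\Big)\le\Gamma(\alpha)(j+1)^{-\beta},
\]
Jensen's inequality yields $\varphi(s)\le\Gamma(\alpha)(1-e^{-s})^\beta$. Thus $\varphi$ is continuous, tends to $0$ at zero, and tends to $1$ from above at infinity. Its supremum is therefore attained and lies in $(1,\Gamma(\alpha))$. The last inequality holds because $\alpha\Gamma(\alpha)=\Gamma(1+\alpha)<1$.
\end{proof}

\end{document}
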